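# On the Composition of Independence Systems along a Circuit with Arbitrarily Many Blocks

Claude

*Autonomous unpublished manuscript*

Euler and Mahjoub composed two independence systems by identifying a circuit $C$ which has an exchange property and which every other circuit meets in one of two fixed blocks or not at all. They described the polytope of the composition and deduced that linear relaxability (idealness) is preserved. We remove the restriction to two blocks, assuming only that every base misses exactly one element of $C$. For $k$ blocks, the polytope is described by constraints that mix at most $k$ of the given inequalities, and integral totally dual integral descriptions can be composed as well. Our main result is that a composition of linearly relaxable systems is linearly relaxable if and only if it has no thin minimally nonideal minor of covering number less than $k$. No such minor exists for $k\le 2$, and the bound is best possible for every $k\ge 3$. We also show that the systems generated by a given family of subsets of $C$ always compose without loss of linear relaxability, or of the max-flow min-cut property, exactly when this family is balanced.

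## 1. INTRODUCTION

An *independence system* $(E,\mathscr I)$ consists of a finite set $E$ and a nonempty family $\mathscr I$ of *independent* subsets of $E$ that is closed under taking subsets. Its *bases* are the maximal independent sets. Its *circuits* are the minimal dependent sets, and they form the system $\mathscr C$. We write $P(\mathscr I)$ for the convex hull of the incidence vectors $\chi^I$, $I\in\mathscr I$, and $x(D)$ for $\sum_{e\in D}x_e$. The system is *linearly relaxable* if $P(\mathscr I)$ is described by $0\le x\le 1$ and the inequalities $x(D)\le |D|-1$, $D\in\mathscr C$. In the language of set covering, this says that the clutter $\mathscr C$ is *ideal*.

Euler and Mahjoub [9] introduced a composition of two independence systems along a common circuit $C$. It generalizes compositions of bipartite subgraph systems (cf. Fonlupt *et al.* [10]) and of acyclic subdigraph systems. They require an exchange property, and a partition $(S,T)$ of $C$ such that every other circuit meets $C$ in $\varnothing$, $S$ or $T$. Their main result [9, Corollary (3.24)] describes the polytope of the composition by the given inequalities and by constraints mixing two of them. As a consequence, linear relaxability is preserved [9, Corollary (3.25)].

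Bendali *et al.* [3] later treated certain 3-sums for the triangle-free subgraph polytope, including total dual integrality. Margot [13] (cf. Conforti and Pashkovich [6]) gave a general method for gluing polytopes over a simplex, which leads to extended formulations. That method does not tell when the circuit inequalities suffice in the original space. Other operations that preserve idealness are studied by Abdi *et al.* [2].

In this paper we keep only one consequence of the hypotheses of [9], namely that every base misses exactly one element of $C$. We allow any number of systems, and their circuits may cut $C$ into any number $k$ of blocks. The description of the polytope extends to this setting; geometrically, it is a projection of Margot's gluing. Linear relaxability, however, can be lost as soon as $k=3$, and our main purpose is to determine exactly when this happens. We prove that a composition of linearly relaxable systems is linearly relaxable if and only if it has no *thin* minimally nonideal minor of covering number at most $k-1$ (Theorem (4.6)). Every minimally nonideal clutter has covering number at least two, so the result of [9] is the case in which the list of excluded minors is empty. To our knowledge no such criterion was known for $k\ge3$. The proof rests on Lehman's theorem [12], which has been used before to establish integrality (cf. Abdi *et al.* [1]).

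Section 2 introduces the composition. Section 3 treats the associated polytopes and total dual integrality. Section 4 contains the excluded minor theorem and examples showing that its bound is sharp for every $k\ge3$. In Section 5 we determine which families of subsets of $C$ can replace $\{S,T,C\}$ so that no obstruction ever arises. Open questions are collected in the final section.

## 2. COMPOSING INDEPENDENCE SYSTEMS ALONG A TIGHT CIRCUIT

We call a circuit $C$ of $(E,\mathscr I)$ *tight* if every base contains exactly $|C|-1$ of its elements. This is an exchange property.

LEMMA (2.1). *A circuit $C$ is tight if and only if $((D_1\cup D_2)\setminus C)\cup(D_1\cap D_2)$ is dependent for all circuits $D_1,D_2$.*

*Proof.* If a base $B$ misses two elements $c_1,c_2$ of $C$, choose circuits $D_i\subseteq B+c_i$. The set in question then lies in $B$. Conversely, let $C$ be tight and suppose that this set lies in a base $B$, with $C\setminus B=\{c\}$. One of $D_1,D_2$ avoids $c$ and is therefore contained in $B$, a contradiction. ∎

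For example, let the circuits be the minimal $s$–$t$ cuts of a digraph in which every arc lies on an $s$–$t$ path. The bases are the complements of these paths, so the arcs leaving $s$ form a tight circuit.

Let $C$ be tight and put $E'=E\setminus C$. For $c\in C$ define
$$\mathscr I^c=\{I\subseteq E' : I\cup(C-c)\in\mathscr I\}.$$
Extending independent sets to bases, we see that
$$I\in\mathscr I\iff I\setminus C\in\mathscr I^c\ \text{ for some } c\in C\setminus I. \tag{2.2}$$
Conversely, any independence systems $\mathscr I^c$, $c\in C$, on $E'$ define by (2.2) a system in which $C$ is a tight circuit.

LEMMA (2.3). *Two elements $c,c'\in C$ lie in the same circuits if and only if $\mathscr I^c=\mathscr I^{c'}$.*

*Proof.* If they lie in the same circuits, then a circuit is contained in $I\cup(C-c)$ exactly when it is contained in $I\cup(C-c')$. Now let a circuit $D$ contain $c$ but not $c'$. A base containing $D-c$ misses $c$, so $D\setminus C\in\mathscr I^c$. But $D\setminus C\notin\mathscr I^{c'}$. ∎

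DEFINITION (2.4). Let $(E_i,\mathscr I_i)$, $i=1,\dots,m$, be independence systems with a common tight circuit $C$, such that the sets $E_i'=E_i\setminus C$ are pairwise disjoint. Their *composition* $(E,\mathscr I)$ has ground set $E=\bigcup E_i$ and is given by (2.2) with
$$\mathscr I^c=\{I\subseteq E' : I\cap E_i'\in\mathscr I_i^c\ \text{ for all } i\}.$$
Two elements of $C$ belong to the same *block* if they lie in the same circuits of every $\mathscr I_i$. The number of blocks is denoted by $k$.

We keep this notation throughout, and write $\mathscr C_i$ and $\mathscr C$ for the systems of circuits. The composition is associative, and its restriction to $E_i$ is $\mathscr I_i$. By Lemma (2.3), the elements of a block lie in the same members of $\mathscr C$.

PROPOSITION (2.5). *The composition of [9] is a special case of Definition (2.4), with $m=2$ and $k\le2$.*

*Proof.* Under the hypotheses of [9], the circuit $C$ is tight [9, Lemma (2.3)], and each of $S,T$ lies within a block. By (2.2), a set $I$ is dependent in our composition if and only if the following holds for both $Y=S$ and $Y=T$: either $Y\subseteq I$, or some $D\in\mathscr C_1\cup\mathscr C_2$ avoids $Y$ and satisfies $D\setminus C\subseteq I$.

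This means that $I$ contains a member of $\mathscr C_1\cup\mathscr C_2$, or a set $(D_1\cup D_2)\setminus C$ for circuits with $D_1\cap C=S$ and $D_2\cap C=T$. If $D_1,D_2$ belong to the same system, that set contains one of its circuits by Lemma (2.1). The remaining sets are those added in [9]. ∎

A new phenomenon appears for $k=3$. Let $C=\{1,2,3\}$, and let $\mathscr I_i$ have the two circuits $C$ and $\{i,e_i\}$, for $i=1,2,3$. These systems are linearly relaxable. In their composition, the three pairs in $\{e_1,e_2,e_3\}$ are circuits, and so it is not linearly relaxable.

## 3. COMPOSING THE ASSOCIATED POLYTOPES

We first bring the given descriptions into a convenient form.

LEMMA (3.1). *Each $P(\mathscr I_i)$ has a finite description*
$$a^jx\le\beta_j\quad(j\in L_i),\qquad x_c\le1\quad(c\in C),\qquad x\ge0, \tag{3.2}$$
*in which every $a^j$ is nonnegative and constant on each block.*

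*Proof.* Since $\mathscr I_i$ is closed under taking subsets, $P(\mathscr I_i)$ is described by $x\ge0$ and inequalities $ax\le\beta$ with $a\ge0$. Let $c,c'$ lie in one block, with $\delta=a_c-a_{c'}>0$. We claim that $ax-\delta x_c\le\beta-\delta$ is valid. Its coefficients are nonnegative, so it suffices to check it for a base $B$. If $c\in B$ this is clear. Otherwise $B-c'+c$ is independent by Lemma (2.3), which gives $a(B)+\delta\le\beta$.

The new inequality and $x_c\le 1$ imply the old one. In this way all coefficients in a block can be lowered to their minimum. ∎

Fix such descriptions, and assume that each $L_i$ includes the circuit inequality $x(C)\le|C|-1$. Let $L$ be the disjoint union of the $L_i$. We extend $a^j$ by zeros to $E$ and denote its restriction to $C$ by $\alpha^j$.

DEFINITION (3.3). Let $\Lambda$ be the cone of all $(\lambda,\mu,\theta)\in\mathbb R_+^L\times\mathbb R_+^C\times\mathbb R_+$ with $\sum_j\lambda_j\alpha^j+\mu\ge\theta\mathbf 1$. The *mixed constraint* of such a triple is
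$$\sum_{j\in L}\lambda_ja^jx+\sum_{c\in C}\mu_cx_c-\theta\,x(C)\ \le\ \sum_{j\in L}\lambda_j\beta_j+\mu(C)-\theta(|C|-1). \tag{3.4}$$

LEMMA (3.5). *Every mixed constraint is valid for $P(\mathscr I)$.*

*Proof.* Its coefficients are nonnegative, so it suffices to consider bases. The incidence vector of a base satisfies all systems (3.2) and the equation $x(C)=|C|-1$. ∎

The next lemma uses a reweighting of $C$ similar to that in [9, Section 4]. Recall that a system is *totally dual integral* (TDI) if, for every integral objective with finite optimum, the dual linear program has an integral optimal solution.

LEMMA (3.6). *Let $w\in\mathbb R^E$ and $\omega=\max\{w(I):I\in\mathscr I\}$. Some mixed constraint has the form $w'x\le\omega$ with $w'\ge w$. If $w$ is integral and the systems (3.2) are TDI, its triple can be chosen integral.*

*Proof.* Replacing negative weights by zero does not change $\omega$, so assume $w\ge0$. Put
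$$h_{ic}=\max\{w(I):I\in\mathscr I_i^c\},\qquad h_c=\sum_ih_{ic},\qquad\theta=\max_{c\in C}\,(h_c-w_c).$$
By (2.2), $\omega=w(C)+\theta$.

Weight $E_i$ by $w$ on $E_i'$ and by $h_{ic}$ on $c\in C$. For every $c$, the best member of $\mathscr I_i$ that misses $c$ then has weight $\sum_{c'\in C}h_{ic'}$. Take an optimal dual solution for each $i$ and add the resulting inequalities. We obtain a nonnegative combination of the inequalities $a^jx\le\beta_j$ and $x_c\le1$. Its right-hand side is $\sum_ch_c$, and its coefficients are at least $w_e$ on $E'$ and at least $h_c$ on $C$.

For each $c$ add $w_c+\theta-h_c\ge0$ times $x_c\le1$. The right-hand side becomes $w(C)+\theta|C|$, and the coefficient of $x_c$ is at least $w_c+\theta$. Subtracting $\theta$ times the circuit inequality gives $w'x\le\omega$ with $w'\ge w\ge0$. This is a mixed constraint; if $\theta<0$, the last step is absorbed into $\lambda$. Under the additional hypotheses all multipliers can be taken integral. ∎

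Call $\lambda\in\mathbb R_+^L$ *basic* if the vectors $\alpha^j$ with $\lambda_j>0$ are linearly independent when restricted to $\{c:\sum_j\lambda_j\alpha^j_c=1\}$. There are finitely many basic vectors. Each has at most $k$ positive entries, since the $\alpha^j$ are constant on blocks. We write $z^+=\max(z,0)$.

THEOREM (3.7). (a) *The polytope $P(\mathscr I)$ is described by the systems (3.2) and the mixed constraints with $\theta=1$, $\lambda$ basic and $\mu=(\mathbf 1-\sum_j\lambda_j\alpha^j)^+$. Those for which the support of $\lambda$ lies in a single $L_i$ may be omitted.*

(b) *Suppose that the systems (3.2) are integral and TDI. Let $\Gamma$ be a finite set of integral points of $\Lambda$ that generates all its integral points under addition, such as a Hilbert basis. Then $x\ge0$ and the mixed constraints of $\Gamma$ form a TDI description of $P(\mathscr I)$.*

*Proof.* By Lemmata (3.5) and (3.6), the mixed constraints and $x\ge0$ describe $P(\mathscr I)$. Since (3.4) depends linearly on the triple, the extreme rays of $\Lambda$ suffice. Those with $\theta=0$ are unit vectors and give inequalities of (3.2). The others correspond to the vertices of
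$$\Big\{(\lambda,\mu)\ge0:\ \sum_j\lambda_j\alpha^j+\mu\ge\mathbf 1\Big\}.$$
At a vertex $\mu$ has the stated value, since otherwise one of its entries could be moved in both directions. Moreover $\lambda$ is basic. Otherwise it could be moved in both directions along a linear dependence, with the positive entries of $\mu$ adjusted accordingly. If $\lambda$ is supported in $L_i$, the constraint is valid for $P(\mathscr I_i)$ and hence redundant. This proves (a).

For (b), write the integral triple of Lemma (3.6) as a sum of members of $\Gamma$. This yields an integral dual solution of value $\omega$. ∎

In the situation of [9], the $\alpha^j$ can be taken from $\{0,\chi^S,\chi^T,\chi^C\}$. A basic $\lambda$ that involves both systems then selects one $\chi^S$ and one $\chi^T$, each with multiplier 1. Thus (a) reduces to [9, Corollary (3.24)].

Multipliers 0 and 1 suffice much more generally. A family of subsets of $C$ is *balanced* if its incidence matrix has no square submatrix of odd order with exactly two ones in each row and column. Repeating members and adding singletons preserve this property. Berge [4] proved that the members of a balanced family can be 2-coloured so that every element lying in at least two members sees both colours. We need a well-known consequence.

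LEMMA (3.8). *If every element of $C$ lies in at least $t\ge1$ members of a balanced family, repetitions allowed, then the family splits into $t$ subfamilies with union $C$ each.*

*Proof.* Choose a splitting into $t$ classes that maximizes the sum of the sizes of their unions. If one class misses $c$, another has two members containing $c$. Recolouring these two classes by Berge's theorem increases the sum. ∎

COROLLARY (3.9). *Suppose that the $\alpha^j$ are the incidence vectors of a balanced family. Then $P(\mathscr I)$ is described by the systems (3.2) and the mixed constraints with $\theta=1$ and $\lambda,\mu$ having entries 0 and 1. This description is TDI if the systems (3.2) are integral and TDI.*

*Proof.* An integral point of $\Lambda$ with $\theta\ge1$ represents a balanced family that covers each $c$ at least $\theta$ times. By Lemma (3.8), it is a sum of triples of the stated kind and of unit vectors with $\theta=0$. So these generate the integral points of $\Lambda$, and hence the cone. The proof of Theorem (3.7) now applies. ∎

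## 4. ON THE LINEAR RELAXABILITY OF THE COMPOSITION

We first recall some facts on clutters, i.e., families in which no member contains another (cf. Cornuéjols [7]). A *cover* of a clutter $\mathscr C$ on $E$ is a set that meets all members. The covers are thus the complements of the independent sets, and the least size of a cover is the *covering number*. Put
$$R(\mathscr C)=\{u\in\mathbb R_+^E: u(B)\ge1\text{ for every cover }B\}.$$
By a theorem of Lehman [11], $\mathscr C$ is ideal if and only if $R(\mathscr C)$ is integral. In that case every point of $R(\mathscr C)$ dominates a convex combination of incidence vectors of members of $\mathscr C$. The clutters $\varnothing$ and $\{\varnothing\}$ count as ideal.

For disjoint $U,V\subseteq E$, the *minor* $\mathscr C\backslash U/V$ has ground set $F=E\setminus(U\cup V)$. Its members are the minimal sets $D\setminus V$ with $D\in\mathscr C$ and $D\cap U=\varnothing$. A set $B\subseteq F$ is a cover of this minor if and only if $B\cup U$ is a cover of $\mathscr C$. The polyhedron $R(\mathscr C\backslash U/V)$ is the projection onto $\mathbb R^F$ of the face of $R(\mathscr C)$ on which $u(U)=0$. Hence minors of ideal clutters are ideal. A clutter is *minimally nonideal* if it is not ideal but all its proper minors are.

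THEOREM (4.1) (Lehman [12], with Bridges and Ryser [5]; cf. [7, Chapter 4]). *For a minimally nonideal clutter on $n$ elements, one of the following holds.*

(a) *It is isomorphic to $\Delta_n=\{\{1,2\},\dots,\{1,n\},\{2,\dots,n\}\}$ with $n\ge4$. Its minimal covers are then its members.*

(b) *It has exactly $n$ members $A_1,\dots,A_n$ of minimum size $r$, and exactly $n$ covers $B_1,\dots,B_n$ of minimum size $s$. Each element lies in $r$ of the former and $s$ of the latter. For a suitable numbering, the matrices $\mathbf A,\mathbf B$ with these rows satisfy*
$$\mathbf A\mathbf B^T=\mathbf A^T\mathbf B=\mathbf J+d\,\mathbf I,\qquad d=rs-n\ge1,$$
*where $\mathbf J$ is the all-one matrix and $\mathbf I$ the identity.*

In case (b) both matrices are nonsingular. Also $2\le d+1=|A_1\cap B_1|\le\min(r,s)$, so $s$ does not divide $n$. We call a minimally nonideal clutter *thin* if (b) holds with $d=1$ (cf. [8]). The triangle is thin, with $r=s=2$.

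**A minimal obstruction.** For the next four lemmata, assume that all $\mathscr C_i$ are ideal and that the composition $\mathscr C$ is not. Choose a minimally nonideal minor $\mathscr M=\mathscr C\backslash U/V$ for which $Z=C\setminus V$ is as small as possible. Its ground set $F$, of size $n$, is partitioned into
$$F_0=F\cap C,\qquad F_i=F\cap E_i'\quad(i=1,\dots,m).$$
Put $U_i=U\cap E_i'$ and let $c\in Z$. For $i\ge1$, a set $G\subseteq F_i$ is *$c$-good* if $\{c\}\cup G\cup U_i$ is a cover of $\mathscr C_i$. A set $G\subseteq F_0$ is *$c$-good* if $c\in G\cup U$. A *$c$-cover* is a set $B\subseteq F$ all of whose parts $B\cap F_i$ are $c$-good. By Definition (2.4), the covers of $\mathscr M$ are exactly the sets that are $c$-covers for some $c\in Z$.

In case (a) of Theorem (4.1), let $B_1,\dots,B_n$ be the minimal covers of $\mathscr M$ and put $w=\frac1{n-1}(n-2,1,\dots,1)$. In case (b) put $w=\frac1s\mathbf 1$. In both cases $w$ is positive and not integral, and the vectors $\chi^{B_j}$ are linearly independent. Every cover $B$ satisfies $w(B)\ge1$, with equality exactly for $B_1,\dots,B_n$.

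For each $j$ choose $\sigma(j)\in Z$ such that $B_j$ is a $\sigma(j)$-cover. For $c\in Z$ put $N_c=\sigma^{-1}(c)$ and
$$R_c=\{u\in\mathbb R_+^F: u(B)\ge1\text{ for all }c'\text{-covers }B\text{ with }c'\in Z-c\}.$$

LEMMA (4.2). *We have $|Z|\le k$. For every $c\in Z$, the polyhedron $R_c$ is integral and $N_c\ne\varnothing$.*

*Proof.* Suppose that distinct $c,c'\in Z$ belong to one block, so that they lie in the same members of $\mathscr C$. They cannot both be in $F$, because the incidence matrix of $\mathscr M$ has distinct columns. So let $c\in U$. Then no member of $\mathscr C$ that avoids $U$ contains $c'$. Since every element of $F$ lies in a member of $\mathscr M$, we get $c'\in U$. Moving $c'$ from $U$ to $V$ leaves $\mathscr M$ unchanged, contrary to the choice of $Z$. Hence $|Z|\le k$.

The minor $\mathscr M'=\mathscr C\backslash(U-c)/(V+c)$ is ideal by the choice of $Z$. Its covers are the $c'$-covers, $c'\in Z-c$, that avoid $c$. Removing $c$ from a $c'$-cover leaves a $c'$-cover. So $R_c$ equals $R(\mathscr M')$ if $c\in U$, and $R(\mathscr M')\times\mathbb R_+$ if $c\in F$. In both cases it is integral. If $N_c$ were empty, $w$ would be a vertex of $R_c$. ∎

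Let $t_{ic}$ be the least $w$-weight of a $c$-good subset of $F_i$. The parts of a $c$-cover can be chosen independently, so
$$w(B_j\cap F_i)=t_{ic}\quad(j\in N_c),\qquad\sum_{i=0}^mt_{ic}=1.$$
The next lemma is the only place where the idealness of the $\mathscr C_i$ is used. All random objects in it take finitely many values, each with positive probability.

LEMMA (4.3). *For each $i\in\{0,\dots,m\}$ there is a random pair $(D,X)$, with $D\subseteq F_i$ and $X\subseteq Z$, such that*

(i) *$|D\cap B_j|=1$ if $\sigma(j)\in X$, and $D\cap B_j=\varnothing$ otherwise;*

(ii) *if $c\in X$, then $D$ meets every $c$-cover;*

(iii) *$\Pr[c\in X]=t_{ic}$ for $c\in Z$, and $\Pr[e\in D]=w_e$ for $e\in F_i$.*

*Proof.* For $i=0$ we have $B_j\cap F_0=\{\sigma(j)\}\cap F$. So we may take for $D=X$ a random subset of $F_0$ that contains each $c$ with probability $w_c$.

Let $i\ge1$. Define $\bar w\in\mathbb R_+^{E_i}$ to be $w$ on $F_i$, zero on $U_i$, one on $V\cap E_i$, and $1-t_{ic}$ on $c\in Z$. We claim that $\bar w\in R(\mathscr C_i)$. By (2.2), every minimal cover of $\mathscr C_i$ has the form $G+c$ with $c\in C$ and $G\subseteq E_i'$. If it meets $V$, its weight is at least 1. Otherwise $c\in Z$ and $G\cap F_i$ is $c$-good, so its weight is at least $(1-t_{ic})+t_{ic}$. This proves the claim.

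Since $\mathscr C_i$ is ideal, there is a random circuit $\hat D\in\mathscr C_i$ with $\Pr[e\in\hat D]\le\bar w_e$ for all $e\in E_i$. In particular $\hat D$ avoids $U_i$. Put $D=\hat D\cap F_i$ and $X=Z\setminus\hat D$.

If $B$ is a $c$-cover, then $\hat B=\{c\}\cup(B\cap F_i)\cup U_i$ is a cover of $\mathscr C_i$ and therefore meets $\hat D$. This gives (ii). If $B=B_j$ and $c=\sigma(j)$, then $\bar w(\hat B)=1$. Hence $\hat D$ always meets $\hat B$ exactly once, and $\Pr[e\in\hat D]=\bar w_e$ for $e\in\hat B$. This gives (i). It also gives (iii), since every $N_c$ is nonempty and every $e\in F$ lies in some $B_j$. ∎

LEMMA (4.4). *The minor $\mathscr M$ satisfies case* (b) *of Theorem (4.1).*

*Proof.* Suppose that $\mathscr M=\Delta_n$ with $n\ge4$. Any two elements lie in a common $B_j$, so (i) forces $|D|\le1$. By (iii), each $e\in F$ then occurs as a value $D=\{e\}$. If $e\in B_j$, then (i) and (ii) show that $e$ lies in every $\sigma(j)$-cover. Thus every $\sigma(j)$-cover contains $B_j$, and $\sigma$ is a bijection.

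Take $c=\sigma(j)$ for $B_j=\{1,n\}$. Then $R_c$ is defined by $u\ge0$ and $u(B_l)\ge1$ for $l\ne j$. It has the nonintegral vertex $\frac1{n-2}(n-3,1,\dots,1,0)$, contrary to Lemma (4.2). ∎

Call $c\in Z$ *whole* if $t_{ic}=1$ for some $i$, and *split* otherwise.

LEMMA (4.5). *If $c$ is split, then either $|N_c|=s$, or $|N_c|=s-1$ and $d=1$.*

*Proof.* Choosing a $c$-good set of weight $t_{ic}$ in each $F_i$ always produces one of $B_1,\dots,B_n$. If two of the $F_i$ each offered two choices, four distinct rows of $\mathbf B$ would be linearly dependent. So at most one $F_i$ offers more than one choice. As $c$ is split, at least two of the $t_{ic}$ are positive. Hence some element $e$ lies in all $B_j$, $j\in N_c$, and $|N_c|\le s$.

Assume that $|N_c|<s$. Choose $l\notin N_c$ with $e\in B_l$, and choose $f\in A_l-e$. By $\mathbf A^T\mathbf B=\mathbf J+d\mathbf I$, the index $l$ is the only $j$ with $f\in A_j$ and $e\in B_j$. Therefore $f\notin A_j$ for all $j\in N_c$.

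The equations $u(B_j)=1$, $j\notin N_c$, define a face of $R_c$ that contains $w$. By Lemma (4.2), this face contains an integral point $u$ with $u(F)\le w(F)=n/s<r$. The $f$-th coordinate of $\mathbf A^T\mathbf Bu$ is
$$r=\sum_{j:\,f\in A_j}u(B_j)=u(F)+d\,u_f .$$
Thus $u_f\ge1$ and $u(F)\le r-d$. Consequently
$$n-|N_c|\ \le\ \sum_{j=1}^nu(B_j)\ =\ s\,u(F)\ \le\ rs-sd\ =\ n-(s-1)d .$$
We obtain $(s-1)d\le|N_c|\le s-1$, which proves the lemma. ∎

This brings us to the main result.

THEOREM (4.6). *Let $(E,\mathscr I)$ be the composition of $(E_1,\mathscr I_1),\dots,(E_m,\mathscr I_m)$ along a tight circuit with $k$ blocks. It is linearly relaxable if and only if every $(E_i,\mathscr I_i)$ is linearly relaxable and $\mathscr C$ has no thin minimally nonideal minor with*
$$s\le\min(r,\ k-1).$$
*Here $s$ is the covering number of the minor and $r$ is the least size of one of its members.*

*Proof.* The conditions are necessary, since the $\mathscr C_i$ are minors of $\mathscr C$. For sufficiency, suppose that the $\mathscr C_i$ are ideal and $\mathscr C$ is not, and choose $\mathscr M$ as above. Let $K$ be the set of split elements $c$ with $|N_c|=s-1$.

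*Claim.* $|K|\ge s$.

Let $\pi_i$ be the sum of $|N_c|$ over all $c$ with $t_{ic}=1$, and let $(D,X)$ be the $i$-th random pair of Lemma (4.3). By (iii), the whole elements in $X$ are always exactly those with $t_{ic}=1$. By (i) and Lemma (4.5),
$$s|D|=\sum_{j=1}^n|D\cap B_j|=\sum_{c\in X}|N_c|\equiv\pi_i-|X\cap K|\pmod s .$$
Suppose that $|K|<s$. This congruence then determines $|X\cap K|$, which therefore equals its expectation $\sum_{c\in K}t_{ic}$. Summing over $i=0,\dots,m$ gives $\sum_i\pi_i\equiv|K|\pmod s$. Hence
$$n=\sum_{c\in Z}|N_c|\equiv\sum_i\pi_i-|K|\equiv0\pmod s,$$
which is impossible. This proves the claim.

In particular $K\ne\varnothing$, so $d=1$ by Lemma (4.5), and $\mathscr M$ is thin. If $|Z|=s$, then $Z=K$ and $n=s(s-1)$, which is again divisible by $s$. Hence $k\ge|Z|\ge s+1$. Finally, $rs>n\ge|K|(s-1)\ge s(s-1)$ gives $r\ge s$. ∎

COROLLARY (4.7). *A composition of linearly relaxable systems along a tight circuit is linearly relaxable in each of the following cases:*

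(a) *$k\le2$;*

(b) *$k=3$, and $\mathscr C$ has no thin minor of covering number two;*

(c) *$k$ is arbitrary, and no member of $\mathscr C$ meets a minimal cover of $\mathscr C$ in exactly two elements.*

*Proof.* Since $s\ge2$, (a) and (b) are immediate. For (c), let $\mathscr C\backslash U/V$ be thin. There are a member $D$ of $\mathscr C$ with $A_1\subseteq D\subseteq A_1\cup V$ and a minimal cover $B$ of $\mathscr C$ with $B_1\subseteq B\subseteq B_1\cup U$. Then $|D\cap B|=|A_1\cap B_1|=2$. ∎

Case (a) contains [9, Corollary (3.25)]. Case (c) applies whenever the composition is a binary clutter.

We now show that neither the bound $k-1$ in Theorem (4.6) nor the bound $k$ on the number of inequalities mixed in Theorem (3.7) can be lowered. The square matrix underlying the example is of the type introduced by Wang [15] and studied as a biclique expansion by Mayhew *et al.* [14]. We claim no novelty for the matrix; the point is that it arises from a composition.

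PROPOSITION (4.8). *For every $k\ge3$ there are $k$ linearly relaxable systems with a common tight circuit of size $k$ whose composition has the following properties.*

(a) *It is not linearly relaxable, and all its thin minors have covering number $k-1$.*

(b) *It is also the composition of two linearly relaxable systems.*

(c) *Its polytope has a facet whose support meets each of the $k$ sets $E_i'$.*

*Proof.* Let $C=\mathbb Z_k$, and let $H$ be the set of the $k(k-2)$ arcs $(a,b)$ with $b\notin\{a,a+1\}$. Let $E_b'$ be the set of arcs entering $b$. Define $\mathscr I_b$ on $C\cup E_b'$ by its minimal covers, which are
$$\{b-1\},\qquad\text{and}\qquad\{a,e\},\ \{b,e\}\quad\text{for } e=(a,b)\in E_b'.$$
Each contains exactly one element of $C$, and all elements of $C$ occur, so $C$ is a tight circuit. These covers are a singleton and the edges of a tree. Their matrix is totally unimodular, so $\mathscr C_b$ is ideal.

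Let $G_c$ consist of $c$ and the arcs leaving $c$. The sets $G_c$ partition $E$. The minimal covers of the composition are the sets $G_c+e$ with $e\in E_c'$. Hence the following sets are dependent:

- type I: a set with one element from each $G_c$;
- type II: a set $E_{c+1}'+g$ with $g\in G_c$.

*Claim.* The only nonintegral vertex of $R(\mathscr C)$ is $u^*=\frac1{k-1}\chi^H$.

Given $u\in R(\mathscr C)$, put
$$p_c=(1-u(G_c))^+,\qquad M=\sum_cp_c,\qquad v=u-\sum_cp_c\chi^{E_c'}.$$
Then $v\ge0$. Since $G_c$ contains one arc of $E_b'$ for each $b\notin\{c,c+1\}$, we have
$$v(G_c)\ge1-M+p_{c+1},\qquad\text{with equality if }p_c>0 .$$

*Case 1.* $M\le1$. Give total weight $1-M$ to sets of type I, and total weight $p_{c+1}$ to the sets $E'_{c+1}+g$ of type II. The free choices from $G_c$ have total weight $1-M+p_{c+1}\le v(G_c)$, and we distribute them in proportion to $v$. This yields a convex combination of dependent sets that is dominated by $u$.

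*Case 2.* $M=1+\varepsilon$ with $\varepsilon>0$. If $p_c>0$, then $p_{c+1}=\varepsilon+v(G_c)>0$. So this equation holds for every $c$, and
$$u=(k-1)\varepsilon\,u^*+\sum_c\sum_{g\in G_c}v_g\,\chi^{E'_{c+1}+g}.$$
The coefficients sum to $(k-1)\varepsilon+M-k\varepsilon=1$.

Thus every vertex other than $u^*$ is integral. The point $u^*$ lies on the face where $u(C)=0$ and all $k(k-2)$ minimal covers have weight 1. Each arc lies in $k-1$ of these covers, and $k-1$ does not divide $k(k-2)$. So this face has no integral point, and the claim follows.

For a thin minor, the vertex $\frac1s\mathbf 1$ of its polyhedron is the projection of a nonintegral vertex of $R(\mathscr C)$. Hence $s=k-1$, which proves (a).

The composition of the $\mathscr I_b$ with $b\ne0$ corresponds to the face $u(E_0')=0$, which does not contain $u^*$. It is therefore linearly relaxable, and (b) follows by associativity.

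Finally, $x(H)\le|H|-(k-1)$ is valid for $P(\mathscr I)$. It holds with equality for $(H\setminus(G_c+e))\cup Y$ whenever $e\in E_c'$ and $Y\subseteq C-c$. As $u^*$ is a vertex, the $|H|$ sets $H\cap(G_c+e)$ have linearly independent incidence vectors. The face so defined has dimension $|H|-1+k=|E|-1$, which proves (c). ∎

## 5. ON COMPOSITIONS GENERATED BY A BALANCED FAMILY

Condition (2) of [9] prescribes in advance how circuits may meet $C$. We now determine all prescriptions of the following kind that exclude every obstruction.

For a system with tight circuit $C$ and a set $D\subseteq E'$, let
$$X(D)=\{c\in C: D\notin\mathscr I^c\}.$$
By (2.2), a set $D\subseteq E$ is dependent if and only if $(D\cap C)\cup X(D\setminus C)=C$. In a composition, $X(D)$ is the union of the sets $X_i(D\cap E_i')$.

A family $\mathscr F$ of subsets of $C$ *generates* the system if every $D\subseteq E'$ has pairwise disjoint subsets $D_1,\dots,D_q$, $q\ge0$, such that all $X(D_l)$ belong to $\mathscr F$ and their union is $X(D)$. This property is preserved by composition. The systems of [9] are generated by $\{S,T,C\}$.

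For $w\in\mathbb Z_+^E$, let $\tau(w)$ be the least weight of a cover. The system has the *max-flow min-cut property* if, for every such $w$, there are $\tau(w)$ circuits, repetitions allowed, that use each $e$ at most $w_e$ times. This property implies linear relaxability.

THEOREM (5.1). *For a family $\mathscr F$ of subsets of $C$, the following are equivalent.*

(a) *$\mathscr F$ is balanced.*

(b) *The composition along the tight circuit $C$ of any two linearly relaxable systems generated by $\mathscr F$ is linearly relaxable.*

(c) *The composition along the tight circuit $C$ of any two systems that are generated by $\mathscr F$ and have the max-flow min-cut property has this property.*

*Proof.* Assume (a), and consider two systems as in (c). Given $w\in\mathbb Z_+^E$, let $\tau_{ic}$ be the least weight of a set $E_i'\setminus I$ with $I\in\mathscr I_i^c$. Then
$$\tau(w)=\min_{c\in C}\,(w_c+\tau_{1c}+\tau_{2c}),$$
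and we may assume that $\tau(w)\ge1$.

Put $T_i=\max_c\tau_{ic}$. Weight $E_i$ by $w$ on $E_i'$ and by $T_i-\tau_{ic}$ on $c\in C$. The least weight of a cover of $\mathscr C_i$ is then $T_i$, so $T_i$ circuits can be packed within these weights. At least $\tau_{ic}$ of them avoid $c$, and each such circuit $D$ has $c\in X_i(D\setminus C)$.

Replace every set $D\setminus C$ by disjoint subsets $D_l$ as in the definition of generation, and label $D_l$ by $X_i(D_l)\in\mathscr F$. Add $w_c$ copies of $\{c\}$, labelled $\{c\}$. The labelled sets use each $e\in E$ at most $w_e$ times. Their labels form a balanced family that covers each $c$ at least $\tau(w)$ times. By Lemma (3.8), they split into $\tau(w)$ classes whose labels cover $C$. The union of the sets in a class is dependent and hence contains a circuit. This proves (c).

If the two systems are only linearly relaxable, the packings of value $T_i$ exist with rational multiplicities. After multiplying $w$ by a common denominator, the same argument applies. So $\mathscr C$ has a fractional packing of value $\tau(w)$ for every $w\in\mathbb Z_+^E$, and it is ideal. This proves (b).

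Now suppose that $\mathscr F$ is not balanced, and let $\{X_1,\dots,X_q\}$ be a minimal subfamily that is not balanced. Then $q\ge3$ is odd, and there is a set $Z\subseteq C$ of size $q$ on which the incidence matrix of this subfamily has two ones in each row and column. Let $\mathscr I_l$ be the system on $C+e_l$ with $X(\{e_l\})=X_l$. It has the two circuits $C$ and $(C\setminus X_l)+e_l$, and so it has the max-flow min-cut property by total unimodularity.

The family $\{X_1,\dots,X_{q-1}\}$ is balanced. By the first part of the proof, the composition of $\mathscr I_1,\dots,\mathscr I_{q-1}$ has the max-flow min-cut property. Compose it with $\mathscr I_q$ and consider the minor $\mathscr C\backslash Z/(C\setminus Z)$. Its minimal covers are the pairs $\{e_l:c\in X_l\}$, $c\in Z$. These are the edges of a 2-regular graph on an odd number of vertices. All of them have weight 1 under $\frac12\mathbf 1$, and no integral vector has this property. So the minor is not ideal, and both (b) and (c) fail. ∎

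For instance, the intervals of any linear order on $C$ form a balanced family. Thus [9, Corollary (3.25)] holds for all systems generated by these intervals, whatever the number of blocks, and so does its max-flow min-cut analogue.

## 6. FINAL REMARKS

All our results assume that the identified circuit is tight, as it is in [9]. We do not claim that the linear system of Theorem (3.7) is minimal, and we have not enlarged the class of graphs for which [9] describes the $K_3$-cover polytope.

Two questions remain open. First, Theorem (4.6) bounds the parameters of the excluded minors, but does not say which thin clutters within these bounds are indispensable in the list. Second, we know no analogue of this theorem for the max-flow min-cut property. If all $\mathscr I_i$ have this property and their composition is linearly relaxable, must the composition have it as well? By Theorem (5.1), it does whenever the $\mathscr I_i$ are generated by a common balanced family.
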